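# Well-Separated Sets without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Arora, Rao and Vazirani: any $n$ well-spread unit vectors whose squared distances satisfy the triangle inequality contain two subsets of size $\Omega(n)$ at squared distance $\Omega(1/\sqrt{\log n})$, and such subsets can be found in randomized polynomial time. The algorithm replaces a random Gaussian projection by its Lipschitz envelope and sorts the points by the result. The analysis uses a union bound, the boundedness of the normal density, and Markov's inequality. It needs no matchings, no induction and no concentration of measure.

We also derive the resulting $O(\sqrt{\log n})$-approximation for UNIFORM SPARSEST CUT and the pseudo-approximation for BALANCED SEPARATOR.

*Key Words and Phrases:* Graph partitioning, semidefinite programs, negative type metrics, Lipschitz envelope

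## 1. Introduction

Many graph algorithms begin by splitting a graph into two large parts with few edges between them. Leighton and Rao [1999] approximated the sparsest such split within a factor $O(\log n)$ by linear programming. Arora, Rao and Vazirani [2009], henceforth ARV, improved the factor to $O(\sqrt{\log n})$. Their semidefinite program places the vertices on a sphere so that squared distances form a metric. Their main theorem says that if the points are well spread, then two sets of linear size lie at distance $\Omega(1/\sqrt{\log n})$ in this metric.

The proofs of this theorem that we know share one plan. Project the points on a random line, take the two ends, and delete close pairs with one point in each end. If too many pairs are deleted, then many directions carry a large matching of close pairs. Using concentration of measure, one chains edges from these matchings into a path whose endpoints have an impossibly large projection.

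In this article we prove the theorem directly, with explicit constants. The idea is to repair the projection instead of deleting the pairs on which it misbehaves. Let $d(i,j)=|v_i-v_j|^2$, let $g$ be a Gaussian vector, and put

$$f_g(i)=\max_k\,\bigl\{\langle g,v_k\rangle-\lambda\, d(i,k)\bigr\},\qquad \lambda=\Theta(\sqrt{\log n}).$$

The triangle inequality makes $f_g$ a $\lambda$-Lipschitz function. We show that $f_g$ nevertheless keeps the one property of the projection that matters: two far-apart points are unlikely to receive nearly equal values. So the lowest and highest values of $f_g$ are a constant apart, and the corresponding points are $\Omega(1/\lambda)$ apart.

The complete proof occupies Sections 3 and 4.

### 1.1. Related Prior Work

*1.1.1. Proofs of the Main Theorem.* ARV first analyze the project-and-delete procedure for separation $\log^{-2/3}n$, and then modify it to reach $\log^{-1/2}n$. Lee [2005] showed that the modification is unnecessary.

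The simplest earlier proofs that we know are those of Rothvoss [2016] and of Barak and Steurer [2016]. Both track the expected maximum of the projection over a $k$-hop neighborhood and use the matchings to show that it grows with $k$. Rothvoss uses Gaussian concentration and an extend-or-expand iteration. Barak and Steurer use a potential function and a variance bound for Gaussian maxima. Sherman [2009] and Kolmogorov [2023] give algorithmic forms of chaining, and Chang, Naor and Ren [2024] refine Rothvoss's argument to obtain guarantees that depend on local growth.

These arguments also show that project-and-delete succeeds. Our algorithm is different, and we do not analyze that procedure.

*1.1.2. Sources of the Ingredients.* The neighborhood maxima just mentioned are the closest precursor of $f_g$. We replace the neighborhood by a penalty, and we use the maximum as the rounding itself rather than as a tool in a proof by contradiction. The formula for $f_g$ is the classical Lipschitz envelope of McShane [1934]. Fixing all but one random coordinate and following an optimum as that coordinate moves is familiar from the isolation lemma of Mulmuley, Vazirani and Vazirani [1987]. Starting from a random projection, and turning separated sets into cuts, are both taken from ARV.

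*1.1.3. Embeddings into the Line.* Rabinovich [2008] studies Lipschitz maps into the line that preserve average distance. For Euclidean metrics, Spalding-Jamieson [2026] builds such a map from the dual of a matching between the ends of a Gaussian projection, and analyzes it by chaining matchings into a random walk. Chawla, Gupta and Räcke [2005] converted the ARV theorem into a guarantee for each far pair by a duality argument. Our Lemma 5 gives a guarantee for each far pair directly.

## 2. Definitions and Results

Throughout, $V=\{1,\dots,n\}$ with $n\ge2$, the vectors $v_1,\dots,v_n$ lie in $\mathbb R^m$, and $d(i,j)=|v_i-v_j|^2$. Running times count arithmetic operations on real numbers and draws of standard normal variables.

*Definition 1.* The vectors form an *$\ell_2^2$-representation* if $d(i,k)\le d(i,j)+d(j,k)$ for all $i,j,k$. It is a *unit* representation if every $|v_i|=1$. It is *$c$-spread* if

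$$\sum_{i<j}d(i,j)\ \ge\ 4c(1-c)n^2. \tag{1}$$

Condition (1) is unchanged when $c$ is replaced by $1-c$, and it is empty for $c\ge1$. We therefore take $0<c\le 1/2$.

*Definition 2.* Disjoint sets $S,T\subseteq V$ are *$\Delta$-separated* if $d(i,j)\ge\Delta$ for all $i\in S$ and $j\in T$.

### 2.1. The Main Theorem

The following is Theorem 1 of ARV, with their constants $c'$ and $b$ made explicit.

**THEOREM 1 (MAIN).** *Let $0<c\le1/2$. Every $c$-spread unit $\ell_2^2$-representation with $n$ points contains $\Delta$-separated sets $S,T$, each of size at least $cn/16$, where*

$$\Delta=\frac{c}{96\sqrt{\ln n}}.$$

*A randomized algorithm finds such sets with probability at least $1/2$ in time $O(n^2m)$.*

*Remark 1.* The output can be checked within the same time bound, so the algorithm can be repeated until it succeeds. As ARV observe, the hypercube shows that for fixed $c$ the order $1/\sqrt{\log n}$ is optimal.

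*2.1.1. Corollary: Balanced Separators.* Given a graph $(V,E)$, let $W$ be the minimum of $\frac14\sum_{\{i,j\}\in E}d(i,j)$ over $c$-spread unit $\ell_2^2$-representations. This is a semidefinite program. A cut is *$c$-balanced* if both sides have at least $cn$ vertices. Sending the sides of such a cut to antipodal points shows that it has at least $W$ edges.

**COROLLARY 2.** *From a feasible solution of value $W$ one can find, in expected polynomial time, a $(c/16)$-balanced cut with at most $384\,W\sqrt{\ln n}/c$ edges.*

PROOF. Take $S,T$ from Theorem 1, and choose $\theta$ uniformly in $[0,\Delta)$. The set $\{i: d(i,S)\le\theta\}$ contains $S$ and misses $T$. By the triangle inequality it cuts an edge $\{i,j\}$ with probability at most $d(i,j)/\Delta$. So the best of these at most $n$ cuts has at most $4W/\Delta$ edges. □

## 3. Finding $\Omega(1/\sqrt{\log n})$-Separated Sets

The algorithm takes a length $r$, the Euclidean distance at which two points count as far apart, and a lower bound $p$ on the fraction of far pairs. It does not need unit vectors.

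> **ENVELOPE**
>
> *Input:* An $\ell_2^2$-representation $v_1,\dots,v_n\in\mathbb R^m$.
>
> *Parameters:* $r>0$ and $0<p\le1$. Put $K=3\sqrt{\ln n}$, $\ \lambda=4K/r$ and $q=\lceil pn/8\rceil$.
>
> *Step 1:* Draw a standard Gaussian vector $g\in\mathbb R^m$. For each $i\in V$ compute
> $$f_g(i)=\max_{k\in V}\,\bigl\{\langle g,v_k\rangle-\lambda\,d(i,k)\bigr\}. \tag{2}$$
>
> *Step 2:* Sort $V$ by $f_g$, breaking ties arbitrarily. Output the set $S$ of the first $q$ points and the set $T$ of the last $q$ points.

The running time is $O(n^2m)$. Since $q\le\lceil n/8\rceil\le n/2$, the two sets are disjoint.

### 3.1. Outline of the Proof

As a function of $g$, the value $f_g(i)$ is piecewise linear, and its gradient is the vector $v_k$ that attains the maximum in (2). The reward for choosing $k$ rather than $i$ is typically at most $K|v_k-v_i|$, while the penalty is $\lambda|v_k-v_i|^2$. So $v_k$ lies within $K/\lambda=r/4$ of $v_i$.

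Now let $v_i$ and $v_j$ be at least $r$ apart, and move $g$ in the direction $v_i-v_j$. The difference $f_g(i)-f_g(j)$ then increases at rate at least $r/2$. It therefore crosses any short interval quickly, and a Gaussian is unlikely to land there. Counting pairs finishes the proof.

### 3.2. Two Basic Facts

The first fact is the only place where the proof of Theorem 1 uses the triangle inequality for $d$.

**LEMMA 3.** *For all $g$ and all $i,j\in V$, we have $|f_g(i)-f_g(j)|\le\lambda\, d(i,j)$.*

PROOF. Replacing $i$ by $j$ changes each term of the maximum in (2) by at most $\lambda\,d(i,j)$. □

*Definition 3.* A vector $g$ is *good* if $\langle g,v_k-v_i\rangle\le K|v_k-v_i|$ for all $i,k\in V$.

**LEMMA 4.** *A standard Gaussian vector is good with probability at least $3/4$.*

PROOF. A standard normal variable exceeds $K$ with probability at most $e^{-K^2/2}=n^{-9/2}$. By the union bound, some pair fails with probability at most $n^{-5/2}<1/4$. □

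### 3.3. Main Lemma and Theorem

The next lemma is proved in Section 4.

**LEMMA 5 (FAR PAIRS RARELY COLLIDE).** *If $|v_i-v_j|\ge r$, then for every $\sigma>0$,*

$$\Pr\bigl[\,g\text{ is good and }|f_g(i)-f_g(j)|\le\sigma\,\bigr]\ \le\ 2\sigma/r.$$

**THEOREM 6.** *Suppose that an $\ell_2^2$-representation has at least $pn^2$ ordered pairs $(i,j)$ with $|v_i-v_j|\ge r$. Then with probability at least $1/2$, the sets output by* ENVELOPE *are $\Delta$-separated for $\Delta=r^2/(192\sqrt{\ln n})$.*

PROOF. Let $P$ be the set of these pairs, and put $\sigma=r/16$. Say that a pair in $P$ *collides* if $g$ is good and $|f_g(i)-f_g(j)|\le\sigma$. By Lemma 5, each pair collides with probability at most $1/8$. By Markov's inequality, the probability that at least half of $P$ collides is at most $1/4$. Together with Lemma 4, this shows that with probability at least $1/2$, the vector $g$ is good and fewer than half of the pairs in $P$ collide. Fix such a $g$.

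Let $a=\max_{i\in S}f_g(i)$ and $b=\min_{j\in T}f_g(j)$. At most $2(q-1)<pn/4$ points have values outside $[a,b]$. These points belong to at most $pn^2/2\le|P|/2$ ordered pairs. So at least half of the pairs in $P$ have both values in $[a,b]$. They do not all collide, and hence $b-a>\sigma$.

By Lemma 3, every $i\in S$ and $j\in T$ satisfy

$$d(i,j)\ \ge\ \frac{b-a}{\lambda}\ >\ \frac{r}{16}\cdot\frac{r}{4K}\ =\ \frac{r^2}{192\sqrt{\ln n}}.\qquad\square$$

PROOF OF THEOREM 1. By (1), the sum of $d(i,j)$ over ordered pairs is at least $8c(1-c)n^2\ge4cn^2$. Pairs with $d(i,j)<2c$ contribute at most $2cn^2$. Every other pair contributes at most $4$, because the vectors have unit length. So at least $cn^2/2$ ordered pairs have $d(i,j)\ge2c$. Apply Theorem 6 with $r=\sqrt{2c}$ and $p=c/2$. □

## 4. Proof of Lemma 5

*Step 1: The maximizer is nearby.* Suppose that $g$ is good, that $x\in V$, and that $k$ attains the maximum defining $f_g(x)$. The term for $k$ is at least the term for $x$, so

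$$\lambda\,|v_k-v_x|^2\ \le\ \langle g,v_k-v_x\rangle\ \le\ K\,|v_k-v_x|. \tag{3}$$

Hence $|v_k-v_x|\le K/\lambda=r/4$.

*Step 2: The difference grows along a line.* Put

$$u=\frac{v_i-v_j}{|v_i-v_j|},\qquad D(g)=f_g(i)-f_g(j).$$

Suppose that $g$ and $h=g+tu$ are both good, where $t>0$. Let $k$ attain the maximum defining $f_g(i)$, and let $l$ attain the maximum defining $f_h(j)$. Using $k$ as a candidate for $f_h(i)$, and $l$ as a candidate for $f_g(j)$, we get

$$f_h(i)\ge f_g(i)+t\langle u,v_k\rangle,\qquad f_g(j)\ge f_h(j)-t\langle u,v_l\rangle .$$

By Step 1, $v_k$ is within $r/4$ of $v_i$, and $v_l$ is within $r/4$ of $v_j$. Adding the two inequalities therefore gives

$$D(h)-D(g)\ \ge\ t\,\langle u,v_k-v_l\rangle\ \ge\ t\bigl(|v_i-v_j|-r/2\bigr)\ \ge\ tr/2. \tag{4}$$

*Step 3: A short interval is unlikely.* Write the Gaussian vector as $g=w+su$, where $w\perp u$ and $s$ is a standard normal variable independent of $w$. Fix $w$, and consider the values of $s$ for which $g$ is good and $|D(g)|\le\sigma$. By (4), any two of them differ by at most $4\sigma/r$, so they lie in an interval of that length. The density of $s$ is at most $1/\sqrt{2\pi}<1/2$, so this interval has probability at most $2\sigma/r$. Averaging over $w$ proves the lemma. □

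This completes the proof of Theorem 1.

*Remark 2.* The metric need not come from the vectors. Let $v_1,\dots,v_n$ be arbitrary, and let $\rho$ be a pseudometric on $V$ with $\rho(i,k)\ge|v_i-v_k|^2$ whenever $|v_i-v_k|>r/4$. Use $\rho$ in place of $d$ in (2). Lemma 3 then holds for $\rho$. A maximizer with $|v_k-v_x|>r/4$ would still satisfy (3), which is impossible, so Lemma 5 also holds. Thus Theorem 6 holds with separation measured in $\rho$. Statements of this kind were obtained by chaining in Naor, Rabani and Sinclair [2005]; see also Arora, Lee and Sachdeva [2011].

## 5. $O(\sqrt{\log n})$ Ratio for UNIFORM SPARSEST CUT

The *sparsity* of a cut is $|E(A,\bar A)|/(|A||\bar A|)$. The semidefinite relaxation minimizes

$$\beta=\frac{\sum_{\{i,j\}\in E}d(i,j)}{\sum_{i<j}d(i,j)}$$

over $\ell_2^2$-representations, with the denominator normalized to $1$. A cut gives a two-point representation for which $\beta$ is its sparsity. For completeness we deduce the rounding theorem of ARV. The division into two cases is standard [Arora, Rao and Vazirani 2009; Rabinovich 2008].

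**THEOREM 7.** *Given a feasible solution of value $\beta$, one can find in expected polynomial time a cut of sparsity $O(\beta\sqrt{\log n})$.*

PROOF. Let $\mathbb E$ denote the average over independent uniform $i,j\in V$, and put $R=\mathbb E\,d(i,j)$. It suffices to find $\phi:V\to\mathbb R$ such that

$$|\phi(i)-\phi(j)|\le d(i,j)\ \text{ for all } i,j,\qquad \mathbb E\,|\phi(i)-\phi(j)|=\Omega\bigl(R/\sqrt{\log n}\bigr).$$

Indeed, $|\phi(i)-\phi(j)|$ is the length of the set of thresholds $\theta$ for which the cut $\{x:\phi(x)\le\theta\}$ separates $i$ from $j$. So the best threshold cut has sparsity at most

$$\frac{\sum_{\{i,j\}\in E}|\phi(i)-\phi(j)|}{\sum_{i<j}|\phi(i)-\phi(j)|}=O(\beta\sqrt{\log n}).$$

Call an ordered pair *far* if $d(i,j)\ge R/2$.

Suppose first that at least $n^2/8$ pairs are far. Theorem 6, with $r^2=R/2$ and $p=1/8$, gives sets $S,T$ of size at least $n/64$ that are $\Omega(R/\sqrt{\log n})$-separated. Take $\phi(i)=d(i,S)$.

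Otherwise, choose $o\in V$ with $\mu=\mathbb E\,d(o,i)\le R$, and take $\phi(i)=d(o,i)$. Every pair satisfies

$$d(i,j)\le\phi(i)+\phi(j)\le 2R+|\phi(i)-\mu|+|\phi(j)-\mu|.$$

Use this bound for the far pairs and the bound $R/2$ for the others. Averaging gives

$$R\le R/2+2R/8+2\,\mathbb E\,|\phi(i)-\mu|.$$

By Jensen's inequality, $\mathbb E\,|\phi(i)-\phi(j)|\ge\mathbb E\,|\phi(i)-\mu|\ge R/8$. □

## 6. Open Questions

The proof uses one penalty $\lambda$ for all points and one union bound over all pairs. Chang, Naor and Ren [2024] show that $\log n$ can be replaced by the logarithm of a local growth ratio, which yields the optimal rounding for nonuniform demands.

*Question 1.* Does a penalty that varies from point to point give a comparably short proof of their theorem?

We have not treated the expander flows of ARV. When the metric $\rho$ of Remark 2 is the shortest-path metric of a weighted graph, all values of the envelope come from the projections by one shortest-path computation from an added source.

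*Question 2.* Does this lead to simpler or faster algorithms for constructing expander flows?
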